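# One Edge Can Hide Any Stable Set: Limits of Local Causal Discovery with Linear non-Gaussian Cyclic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear non-Gaussian cyclic model is identified only up to an equivalence class, and the usual way to choose within the class is to keep its stable members. When cycles are disjoint, this choice can be made from the Markov blanket of a target. We determine what remains of it when cycles may intersect. Take almost any strongly connected model on $d$ variables, any one of its edges, and any nonempty subset $\mathcal F$ of its class. We replace that edge by $O(d|\mathcal F|)$ unmeasured mediators with the same total effect, so that the stable members of the enlarged class correspond exactly to $\mathcal F$. These members are nilpotent, and all others are unstable in both discrete and continuous time. For arbitrary graphs and weights, we characterize the attainable subsets exactly. It follows that, generically, stability can be used locally only on strongly connected components that lie within the target and its children.

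## 1 INTRODUCTION

Local causal discovery asks for the causes and effects of one target while measuring only the variables near it. Feedback makes this harder. Even with all variables measured, a linear non-Gaussian (LiNG) model with cycles cannot be distinguished from the models obtained by reversing its cycles (Lacerda et al., 2008). Since the data are read as an equilibrium, the standard remedy is to discard the models whose dynamics do not converge.

Several works describe what is identifiable. Lacerda et al. (2008) show that at most one member of the class is stable when cycles are disjoint, and note that stability can also single out a member when they intersect. All members have the same strongly connected components (Sharifian et al., 2025; Madaleno et al., 2026). Dai et al. (2026) characterize equivalence with latent variables, and Li et al. (2026) give a local constraint-based method that allows cycles and latent variables. Ni (2026) reviews the area. The closest work is that of Dai et al. (2024), who recover the local part of every member from the target's Markov blanket. Their Corollary 1 also selects the stable member locally, provided that cycles are disjoint.

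For intersecting cycles, Dai et al. (2024, Section 3.4 and Appendix D.5) argue informally that the stable members cannot be identified exactly, because outside cycles look like self-loops. They add that some unstable candidates may still be removed. This leaves the extent of the failure open. Which candidates can be removed safely? Does it help to measure a larger neighborhood, to know that the stable member is unique, or to assume a large stability margin?

**Contributions.** We answer these questions. Mediators on a single edge, however far from the target, can make *any* subset of the class stable in a generic strongly connected model (Theorem 1). Theorem 2 gives the exact list of attainable subsets for all graphs and weights. Selecting one member takes $\Theta(d)$ mediators in the worst case (Proposition 1). We derive a local stability rule that generically cannot be improved (Theorem 3), and a linear lower bound on Markov blanket queries (Corollary 2).

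## 2 PROBLEM SETUP

### 2.1 Notations, Definitions, and the Question

A LiNG model on $\mathcal V=[d]$ is $X=BX+E$. The noises are independent, non-constant and non-Gaussian, $B$ has zero diagonal, and $W=I-B$ is invertible. Its graph $\mathcal G$ has an edge $j\to i$ when $B_{ij}\ne0$. The model is *stable* if all eigenvalues of $B$ have modulus below one. "Almost every $B$" refers to Lebesgue measure on the edge weights of a fixed graph.

A *matching* is a permutation $\mu$ with $W_{i,\mu(i)}\neq0$ for all $i$. Solving equation $i$ for $X_{\mu(i)}$ gives a model $B_\mu$ with the same distribution. These models form the LiNG equivalence class $\mathcal B$ (Lacerda et al., 2008). No two rows of $W$ are proportional, so we may identify members of $\mathcal B$ with matchings.

Let $\operatorname{wt}(\mu)=\operatorname{sgn}(\mu)\prod_iW_{i,\mu(i)}$, and let $\operatorname{dist}(\mu,\nu)$ count the rows on which $\mu$ and $\nu$ differ. Obtain $W^\mu(z)$ from $W$ by multiplying every entry outside $\mu$ by $z$. Then
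$$\chi_\mu(z):=\det W^\mu(z)=\sum_{\nu}\operatorname{wt}(\nu)\,z^{\operatorname{dist}(\mu,\nu)}=\operatorname{wt}(\mu)\det(I-zB_\mu).\tag{1}$$
The zeros of $\chi_\mu$ are the reciprocals of the nonzero eigenvalues of $B_\mu$. Thus $B_\mu$ is stable exactly when $\chi_\mu$ has no zero in the closed unit disk, and nilpotent exactly when $\chi_\mu$ is constant.

Fix a target $T$ and put $C=\{T\}\cup\operatorname{ch}(T)$, where $\operatorname{ch}$ and $\operatorname{pa}$ denote children and parents. The set $C$ indexes the equations that contain $X_T$. The other variables in these equations form the Markov blanket of $T$.

The *local structure* $K(\mu)$ consists of the weighted edges into $T$ and into its children in $B_\mu$. It records the variable for which each equation in $C$ is solved. Put
$$\mathcal K=\{K(\mu):\mu\in\mathcal B\},\qquad \mathcal K^*=\{K(\mu):B_\mu\text{ is stable}\}.$$
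The *local class* $\mathcal K$ is the output of Local ISA-LiNG (Dai et al., 2024, Theorem 3). Our question is what local measurements reveal about $\mathcal K^*$.

### 2.2 Refining an Edge

A method that has not looked at an edge cannot know whether the effect along it is direct.

**Definition 1.** Let $u\to v$ be an edge and $H$ a finite set of new vertices, called *mediators*. A zero-diagonal matrix $\tilde B$ on $\mathcal V\cup H$ is a *refinement* of $B$ along $u\to v$ if:

1. it agrees with $B$ on $\mathcal V\times\mathcal V$, except possibly at $(v,u)$;
2. within $\mathcal V$, only $u$ may have children in $H$, and only $v$ may have parents in $H$;
3. $I-\tilde B_{HH}$ is invertible and $\tilde B_{vu}+\tilde B_{vH}(I-\tilde B_{HH})^{-1}\tilde B_{Hu}=B_{vu}$.

Then $W$ is a Schur complement of $\tilde W=I-\tilde B$, so $\tilde W$ is invertible. A matching of $\tilde W$ is a *lift* of $\mu\in\mathcal B$ if it agrees with $\mu$ on $\mathcal V\setminus\{v\}$. Lemma 2 below shows that every $\mu$ has a lift, and that every matching of $\tilde W$ lifts exactly one $\mu$.

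Such mediators are redundant latent variables in the sense of Dai et al. (2026). We record the resulting indistinguishability in the form needed here. Call a noise *divisible* if, for every $n$, it is distributed as a sum of $n$ independent, non-constant, non-Gaussian variables. Laplace, gamma and Student noises are divisible.

**Lemma 1.** *If $E_v$ is divisible, every refinement along $u\to v$ admits noises under which $X_{\mathcal V}$ keeps its law.*

Divisibility is only needed to match a law fixed in advance. Appendix A.1 shows how to make finitely many refinements agree with one another using any prescribed noise family.

**Example 1.** Consider $1\to T\to2\to1$ with weights $1,1,-1.1$. Its class has two members. The only stable one is the reversed cycle $2\to T\to1\to2$, with cycle product $-10/11$.

Now give $2\to1$ the weight $-0.55$ and add a path $2\to h\to1$ with product $-0.55$. The refined class has three members, whose polynomials (1) are
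$$1+0.55z^3(1+z),\qquad 0.55(1+z^2)+z^3,\qquad 0.55(1+z^2)+z^4 .$$
The last two are unstable, because the moduli of their zeros have product $0.55$.

The first is stable. For $z=e^{i\theta}$ with $|\theta|\le\pi$, we have $z^3(1+z)=2\cos(\theta/2)e^{7i\theta/2}$. When this is negative, its modulus is at most $2\cos(\pi/7)<1/0.55$. So no zero of $1+az^3(1+z)$ reaches the unit circle as $a$ grows from $0$ to $0.55$.

The two classes can have the same law on $\{1,T,2\}$, and each has a unique stable member. Yet these members orient both edges at $T$ in opposite ways. All their cycle products have modulus below one, so the example also covers the cycle-product criterion of Rothenhäusler et al. (2015). ∎

## 3 STABLE SETS OF A REFINED EDGE

One mediator exchanged the roles of two members in Example 1. We now show that mediators can prescribe the stability of all members at once. We state the result, identify the only obstructions, and then describe the construction. Proofs are in Appendix A.

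### 3.1 Every Subset Is a Stable Set

**Theorem 1 (Universality).** *Let $\mathcal G$ be strongly connected with $d\ge2$ vertices. For almost every $B$ with graph $\mathcal G$, every edge $u\to v$, and every $\mathcal F\subseteq\mathcal B$, there is a refinement along $u\to v$ with at most $(3d+18)(|\mathcal F|+1)$ mediators such that:*

1. *each member of $\mathcal F$ has exactly one nilpotent lift;*
2. *every other member of the refined class has an eigenvalue with real part greater than one.*

The selected members have spectral radius zero, so assuming a stability margin excludes none of them. The others are unstable for the continuous-time dynamics $\dot x=(B-I)x+E$ as well. Which members are stable is unchanged by small perturbations of the nonzero weights of $\tilde B$, so it does not depend on exact cancellations.

### 3.2 An Exact Characterization

Fix any model and any edge $u\to v$. A matching has *type* $1$ if $\mu(v)=u$, and type $0$ otherwise. Split (1) by type:
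$$q_\mu=(q^0_\mu,q^1_\mu),\qquad q_\mu^i(z)=\sum_{\nu\text{ of type }i}\operatorname{wt}(\nu)\,z^{\operatorname{dist}(\mu,\nu)} .$$
We write $q^\perp=(q^1,-q^0)$, $\mathbf e_0=(1,0)$, $\mathbf e_1=(0,1)$ and $\mathbf 1=(1,1)$. Note that $\mathbf 1\cdot q_\mu(1)=\det W$.

The mediator equations can also be solved in several ways. Let $N$ be the submatrix of $\tilde W$ with rows $(v,H)$ and columns $(u,H)$.

- A *state of type 0* is a matching of $\tilde W_{HH}$. Its weight is its term in $\det\tilde W_{HH}$.
- A *state of type 1* is a matching of $N$. Its weight is its term in $\det N$, divided by $W_{vu}$.

Let $\delta(\sigma,\tau)$ count the rows in $H$ on which states $\sigma,\tau$ differ, plus one if both have type 1 and differ on row $v$. Define $r_\sigma=(r^0_\sigma,r^1_\sigma)$ by
$$r^i_\sigma(z)=\sum_{\tau\text{ of type }i}\operatorname{wt}(\tau)\,z^{\delta(\sigma,\tau)}.$$

**Lemma 2.** *States of both types exist. The matchings of $\tilde W$ are the pairs $(\mu,\sigma)$ of a matching of $W$ and a state of the same type. Such a pair lifts $\mu$, and its polynomial is*
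$$\chi_{\mu,\sigma}=r_\sigma\cdot q_\mu.\tag{2}$$

Equation (2) exposes two obstructions. A common factor of $q^0_\mu$ and $q^1_\mu$ survives every refinement. Also, no state can separate two matchings whose vectors $q$ are parallel, except through those common factors.

**Definition 2.** Let $g_\mu=\gcd(q^0_\mu,q^1_\mu)$, normalized by $g_\mu(0)=1$. Call $\mu$ *stabilizable* if $g_\mu$ has no zero in the closed unit disk. Call $\mu$ and $\nu$ *twins* if they have the same type and $q_\mu^\perp\cdot q_\nu\equiv0$.

Being twins is an equivalence relation. These two obstructions are the only ones.

**Theorem 2 (Attainable stable sets).** *Fix any model, any edge $u\to v$, and $\mathcal F\subseteq\mathcal B$. The following are equivalent.*

1. *In some refinement along $u\to v$, the matchings that have a stable lift are exactly those in $\mathcal F$.*
2. *Every member of $\mathcal F$ is stabilizable, and $\mathcal F$ contains every stabilizable twin of each of its members.*

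For generic strongly connected models, both obstructions disappear.

**Lemma 3.** *If $\mathcal G$ is strongly connected, then for almost every $B$ and every edge, all $g_\mu$ equal $1$ and no two distinct matchings are twins.*

### 3.3 The Construction

In control terms, $q_\mu$ is a plant and $r_\sigma$ a controller. Stabilizing one plant is classical. The next lemma adapts polynomial pole assignment (Kučera, 1979) to our two constraints: there are no self-loops, and the total effect is fixed.

**Lemma 4.** *Let $\mu$ be stabilizable and of type $i$. There are $R\in\mathbb R[z]^2$ and nonzero constants $\omega,\gamma$ with*
$$\deg R\le d+2,\qquad R\equiv\omega\,\mathbf e_i\pmod{z^2},\qquad R(1)=\mathbf 1,\tag{3}$$
*and $R\cdot q_\mu=\gamma\,g_\mu(z)g_\mu(-z)$.*

One controller cannot in general stabilize several plants (Vidyasagar and Viswanadham, 1982). We use instead that a single set of mediators acts as a different controller in each state. The price is a large number of unwanted states and unwanted pairings, all of which must be made unstable. The main technical step does both things.

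**Lemma 5.** *Let $\mu_1,\dots,\mu_n$ be matchings, $n\ge0$. Let $R_j$ satisfy (3) with the type $i_j$ of $\mu_j$ and some $\omega_j\neq0$. There is a refinement with at most $(3d+18)(n+1)$ mediators, having distinct states $\sigma_j$ of type $i_j$, such that:*

1. *if $\mu$ is a twin of $\mu_j$, then $\chi_{\mu,\sigma_j}$ is a nonzero constant multiple of $R_j\cdot q_\mu$;*
2. *every other member $(\mu,\sigma)$ has an eigenvalue with real part greater than one.*

The refinement has one *module* for each $j$, which produces $R_j$ in state $\sigma_j$. It also has *guards* of large gain. Their contribution to (2) vanishes identically on the wanted pairs. On every other pair it is nonzero and has a zero of order at least three at $z=1$, which forces instability.

### 3.4 The Number of Mediators

Theorem 1 selects a single member with $O(d)$ mediators. This order is optimal.

**Proposition 1.** *Let $d\ge3$, and let $\mathcal G$ be the cycle $1\to2\to\dots\to d\to1$ together with the edge $2\to1$. If $B_{12}B_{21}>9d^2$, then every refinement along $d\to1$ in which the identity matching has a stable lift has at least $d-2$ mediators.*

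## 4 THE OPTIMAL LOCAL USE OF STABILITY

Call a strongly connected component $Q$ *enclosed* if $Q\subseteq C$. All equations of an enclosed component contain $X_T$, so the local structure determines $(B_\mu)_{QQ}$. Define
$$\mathcal K^\circ=\{K(\mu):(B_\mu)_{QQ}\text{ is stable for every enclosed }Q\}.$$
Every candidate in $\mathcal K$ lists the same equations up to scale. This lets us compute $\mathcal K^\circ$ from $\mathcal K$ alone.

**Algorithm 1 (Local stability filter).** *Input:* $\mathcal K$.

1. Form the bipartite graph that joins an equation to a variable whenever some candidate solves the equation for that variable.
2. Mark its connected components that have equally many equations and variables.
3. Return the candidates whose restriction to the variables of each marked component is stable.

Call a LiNG model on a superset of $\mathcal V$ *indistinguishable* from the given model if it has the same blanket of $T$, the same local class, and the same law of all of $X_{\mathcal V}$.

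**Theorem 3 (Optimality of Algorithm 1).** *Algorithm 1 returns $\mathcal K^\circ$, and $\mathcal K^*\subseteq\mathcal K^\circ$. For every graph, almost every $B$, and divisible noises, the following hold.*

1. *Every $K\in\mathcal K^\circ$ is the local structure of a stable indistinguishable model.*
2. *If $\mathcal G$ is strongly connected and $C\ne\mathcal V$, every subset of $\mathcal K$ is the set $\mathcal K^*$ of an indistinguishable model. For a singleton, that model can be chosen nilpotent and the only stable member of its class.*

Hence a method that never discards the true stable structure cannot, on these inputs, discard more than Algorithm 1 does. Corollary 1 of Dai et al. (2024) discards more by assuming disjoint cycles. Example 1 shows that this assumption cannot in general be checked from the blanket.

The ambiguity that remains can be factorial in the size of the blanket.

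**Corollary 1.** *Let $m\ge3$. Consider nilpotent models that are the only stable member of their class, and in which $T$ and its blanket comprise $m$ variables. Any estimator based on any number of samples of these variables returns the true local structure with probability at most $1/\big((m-1)\,(m-1)!\big)$ on some such model.*

Exploring outward does not help until the search is essentially global. A *blanket search* is a deterministic procedure that first asks for the blanket of $T$. It may then ask for the blanket of any vertex it has met, and for the exact joint law of those vertices.

**Corollary 2.** *Suppose a blanket search returns the true local structure of every model that is the only stable member of its class. Let $\mathcal G$ be strongly connected with $d\geq2$ vertices and maximum out-degree $k$. For almost every $B$ and divisible noises, the search asks for at least $d/(k+1)$ blankets.*

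This bound holds on almost every instance, and not only in the worst case.

## 5 CONCLUSION

It was known that an equilibrium model can omit features that govern convergence, such as self-loops or controller gains (Lacerda et al., 2008, Section 1.2.1; Desai et al., 2026). We have shown that, generically, the omitted detail of one edge can dictate the stability of every member of a strongly connected equivalence class. Locally, stability then excludes only the candidates that fail on an enclosed component.

Our general construction uses large weights of both signs. It does not address model classes with prior bounds on signs, magnitudes, or the number of unmeasured variables. We also leave open whether the linear dependence on $|\mathcal F|$ in Theorem 1 is optimal.

## A PROOFS OF MAIN RESULTS

### A.1 Proof of Lemma 1

Solve the mediator equations for $X_H$ and substitute. This gives $X_{\mathcal V}=BX_{\mathcal V}+E'$, where $E'_i=\tilde E_i$ for $i\ne v$ and
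$$E'_v=\tilde E_v+\sum_{h\in H}\kappa_h\tilde E_h,\qquad \kappa=\tilde B_{vH}(I-\tilde B_{HH})^{-1}.$$
Split $E_v$ into one summand for $\tilde E_v$ and one for each term with $\kappa_h\ne0$. Give the remaining mediators arbitrary independent non-Gaussian noises, and keep the other noises unchanged. ∎

**Remark.** Take finitely many refinements along $u\to v$ and any non-constant, non-Gaussian law $\eta$. Add parentless mediators pointing to $v$ until all refinements have the same number of nonzero $\kappa_h$. Each added mediator is matched to itself in every matching and contributes only an eigenvalue zero. Let every nonzero term $\kappa_h\tilde E_h$, and every other noise, be an independent draw from $\eta$. Then all these refinements give the same law of $X_{\mathcal V}$.

### A.2 Proof of Lemma 2

Definition 1 and the Schur formula give $\det N=W_{vu}\det\tilde W_{HH}\ne0$. So states of both types exist.

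Columns in $H$ can be matched only to rows in $H\cup\{v\}$, and rows in $H$ only to columns in $H\cup\{u\}$. If row $v$ takes a column outside $H\cup\{u\}$, the rows $H$ must cover the columns $H$. This gives a state and a matching of type 0. Otherwise the rows $H\cup\{v\}$ cover the columns $H\cup\{u\}$, which is a state of type 1. The remaining rows, together with $v\mapsto u$, then form a matching of type 1. Both constructions are reversible.

Write $\det W=\alpha+\beta$, where $\beta$ collects the terms of type 1. The Schur formula gives
$$\det\tilde W=\alpha\det\tilde W_{HH}+(\beta/W_{vu})\det N .$$
Here $\beta/W_{vu}$ is a cofactor, and this is a polynomial identity in the entries of $\tilde W$. Comparing monomials shows that the weight of $(\nu,\tau)$ is $\operatorname{wt}(\nu)\operatorname{wt}(\tau)$.

The distance from $(\mu,\sigma)$ to $(\nu,\tau)$ is $\operatorname{dist}(\mu,\nu)+\delta(\sigma,\tau)$. Indeed, a difference on row $v$ is counted by the second term if both pairs have type 1, and by the first otherwise. Substituting into (1) gives (2). ∎

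### A.3 Proof of Lemma 3

Scaling a row of $W$ multiplies each $q_\mu$ by a constant. We may therefore treat all $\ell$ nonzero entries of $W$, including the diagonal, as free variables, and show that the exceptions form a null set in $\mathbb R^\ell$. With $\alpha,\beta$ as in A.2, $q_\mu(z)$ is the pair $(\alpha,\beta)$ evaluated at $W^\mu(z)$.

The polynomial $\det W$ is irreducible, a fact going back to Frobenius (1917). To see this, note that every variable occurs in it, since every edge lies on a cycle. It is homogeneous of degree one in each row and each column. In a factorization, all variables of one row, or of one column, therefore belong to a single factor. The bipartite graph of rows and columns is connected, so the other factor is constant.

Since $\alpha\neq0$ does not involve $W_{vu}$, it is not divisible by $\det W=\alpha+\beta$. Hence $\alpha$ and $\beta$ are coprime, and their common zero set $Z\subset\mathbb C^\ell$ has dimension at most $\ell-2$.

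If $g_\mu(z)=0$, then $z\ne0$ and $W^\mu(z)\in Z$. So $W$ lies in the image of $Z\times(\mathbb C\setminus\{0\})$ under $(Y,z)\mapsto Y^\mu(1/z)$. This image has dimension at most $\ell-1$, and its real points form a null set. Thus $g_\mu=1$ almost everywhere.

Now let $k=\operatorname{dist}(\mu,\nu)>0$. It suffices to show that $q_\mu^\perp(2)\cdot q_\nu(2)$ is a nonzero polynomial in the entries. Each of $q_\mu(2)$ and $q_\nu(2)$ is a coprime pair, since it arises from $(\alpha,\beta)$ by rescaling variables. If the product vanished identically, we would have $q_\nu(2)=c\,q_\mu(2)$ for a constant $c$, and so $\chi_\nu(2)=c\chi_\mu(2)$. The coefficients of the monomials $\operatorname{wt}(\mu)$ and $\operatorname{wt}(\nu)$ give $2^k=c$ and $1=c2^k$, a contradiction. There are finitely many edges and matchings, so the lemma follows. ∎

### A.4 Proof of Lemma 4

The two types are symmetric, so let $i=0$. Put $g=g_\mu$, $p=q_\mu/g$ and $\gamma=\det W/(g(1)g(-1))$.

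Since $p^0(0)=\operatorname{wt}(\mu)\neq0$, the polynomials $p^0$ and $z^2p^1$ are coprime. Bézout's identity gives $a,b$ with
$$a\,p^0+b\,z^2p^1=\gamma\,g(-z),\qquad \deg b<\deg p^0 .$$
Then $\deg a\le d+1$. For every real $\theta$, the vector $R=(a,z^2b)+\theta z^2p^\perp$ has degree at most $d+2$ and satisfies $R\cdot q_\mu=\gamma g(z)g(-z)$.

At $z=1$ we have $(a(1),b(1))\cdot p(1)=\det W/g(1)=\mathbf 1\cdot p(1)$, and $p(1)\ne0$. So $(a(1),b(1))-\mathbf 1$ is a multiple of $p^\perp(1)$, and some $\theta$ gives $R(1)=\mathbf 1$.

Modulo $z^2$ we have $R^1\equiv0$ and $g(z)g(-z)\equiv1$. Also $q^0_\mu\equiv\operatorname{wt}(\mu)$, because distinct matchings differ on at least two rows. Therefore $R^0\equiv\gamma/\operatorname{wt}(\mu)\ne0$. ∎

### A.5 Proof of Lemma 5

**Step 1: from networks to refinements.** A *network* is a directed acyclic graph with nonzero edge weights, a vertex $s$ without incoming edges, and a set of *exits*. Each exit sits at a vertex and has a nonzero weight and a type in $\{0,1\}$. A vertex has at most one exit of each type. A *route* is a path from $s$, possibly of length zero, followed by an exit at its last vertex. It has the type of its exit, and its weight is the product of its edge and exit weights.

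Suppose the routes of each type have total weight one. Let $H$ be the vertex set, and extend $W$ as follows.

- Row $y\in H\setminus\{s\}$ has $1$ in column $y$, and minus the weight of each edge $x\to y$ in column $x$.
- Row $s$ has $-W_{vu}$ in column $u$, and the weight of each type 0 exit in the column of its vertex.
- Row $v$ loses its entry in column $u$, and gains the weight of each type 1 exit in the column of its vertex.

A state of type 0 matches row $s$ to the vertex $x$ of an exit. If $x\neq s$, row $x$ must then take the column of a predecessor, and so on back to column $s$. By acyclicity, all other rows take their diagonal entries. A state of type 1 matches row $s$ to column $u$, and row $v$ starts the same process. So states correspond to routes of the same type.

Taking the Schur complement of the unipotent block on $H\setminus\{s\}$ shows that $\det\tilde W_{HH}$ is the sum of the weights of the type 0 routes. Expanding $\det N$ along column $u$ gives $W_{vu}$ times the corresponding sum for type 1. Both are identities in the edge and exit weights, so each state has the weight of its route. In particular, $\det\tilde W_{HH}=1$ and $\det N=W_{vu}$.

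We can therefore permute and rescale the rows in $H$ to obtain a unit diagonal, and the result is a refinement. This multiplies all state weights by one nonzero constant. The constant affects no zeros, and we omit it below.

**Step 2: signals and filters.** Let the route $\sigma$ have $L$ edges. The routes $\sigma$ and $\tau$ differ on row $y\in H\setminus\{s\}$ exactly when one of them visits $y$ and they do not enter it by a common edge. Hence
$$\delta(\sigma,\tau)=L+\#\{\text{vertices of }\tau\text{ not on }\sigma\}-\#\{\text{common edges}\}+[\text{the exits differ}].$$
Multiply the weight of each edge $x\to y$ by $z^{-1}$ if the edge is on $\sigma$, by $1$ if $y$ is on $\sigma$ but the edge is not, and by $z$ if $y$ is not on $\sigma$. The *signal* $\xi_\sigma(x)$ is the total modified weight of the paths from $s$ to $x$, so $\xi_\sigma(s)=1$.

By the formula for $\delta$, an exit at $x$ of type $i$ and weight $c$ contributes $z^{L+1}\xi_\sigma(x)\,c\,\mathbf e_i$ to $r_\sigma$. For the exit of $\sigma$ itself, the factor is $z^L$ instead of $z^{L+1}$.

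To attach a *filter* $f=\sum_{k=0}^{D}f_kz^k\in\mathbb R[z]^2$ at $x$, add a path of $D$ new vertices leaving $x$, with unit weights. At distance $k$ from $x$, place exits whose weights are the nonzero coordinates of $f_k$. If $\sigma$ uses no edge or exit of the filter, the filter contributes $z^{L+1}\xi_\sigma(x)f$ to $r_\sigma$.

**Step 3: modules.** Module $j$ has vertices $x_j,y_j,m_j$ and unit-weight edges
$$s\to x_j\to y_j\to m_j,\qquad s\to y_j .$$
It has one exit at $m_j$, of type $i_j$ and weight $\omega_j$. Let $\sigma_j$ be the route through $s,x_j,y_j,m_j$ and this exit. The signals are:

| | $x_j$ | $y_j$ | $m_j$ |
|---|---|---|---|
| $\sigma=\sigma_j$ | $z^{-1}$ | $z^{-2}+1$ | $z^{-3}+z^{-1}$ |
| $\sigma$ avoids module $j$ | $z$ | $z+z^2$ | $z^2+z^3$ |

Define
$$\phi_j=\frac{R_j-z^4\mathbf 1-(1+z^2-z^6-z^7)\,\omega_j\mathbf e_{i_j}}{z^2(1-z)} .$$
By (3), this is a polynomial vector of degree at most $\max(d-1,4)\le d+2$. Attach the filter $-(1+z)\phi_j$ at $x_j$ and the filter $\phi_j$ at $y_j$. At $s$, attach the filter $\mathbf 1-(z^2+z^3)\sum_k\omega_k\mathbf e_{i_k}$.

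Consider the state $\sigma_j$, for which $L=3$. For $k\ne j$, the two filters of module $k$ cancel each other, and its exit cancels the $k$-th term of the filter at $s$. The two filters of module $j$ contribute $z^4(z^{-2}-z^{-1})\phi_j$. So the network built so far has
$$r_{\sigma_j}=z^4\mathbf 1+(1+z^2-z^6-z^7)\,\omega_j\mathbf e_{i_j}+z^2(1-z)\phi_j=R_j.\tag{4}$$
Setting $z=1$ shows that the routes of each type have total weight one. For $n=0$ this is immediate.

**Step 4: guards.** Let $\Lambda>0$. A *guard* at $x$ with filter $\psi$ consists of:

- an edge $x\to p_0$ of weight $\Lambda$;
- for $t=1,2,3$, an edge $p_{t-1}\to p_t$ of weight $1$ and a path $p_{t-1}\to p'_t\to p_t$ with weights $1,-1$;
- the filter $\psi$ at $p_3$.

Its vertices other than $x$ are new, so it changes no earlier signal. In any state, each of the three stages multiplies the signal by a Laurent polynomial that vanishes at $z=1$. If $\sigma$ does not enter the guard, each factor is $z-z^2$, and the guard contributes $\Lambda z^{L+5}(1-z)^3\xi_\sigma(x)\psi$ to $r_\sigma$.

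Put $\Delta=z^{-3}+z^{-1}-z^2-z^3$, and let $U\in\mathbb R^2$ be a vector to be chosen. Attach guards at each $m_k$ and at $s$, with the respective polynomial filters
$$\psi_k=z^3\big(q_{\mu_k}^\perp-U\big),\qquad \psi_0=z^3\Delta\,U-(z^2+z^3)\sum_{k=1}^n\psi_k .$$
Guards contribute nothing at $z=1$, so Step 1 applies to the completed network. A route enters at most one guard. Hence, for every pair $(\mu,\sigma)$ of equal type,
$$\chi_{\mu,\sigma}=P_0+\Lambda P_1,\qquad P_0(1)=\det W\neq0,\qquad (1-z)^3\mid P_1,\tag{5}$$
where the polynomials $P_0,P_1$ do not depend on $\Lambda$. If $\sigma$ enters no guard, put $\Delta^\sigma_k=\xi_\sigma(m_k)-z^2-z^3$. Then
$$P_1=z^{L+8}(1-z)^3\Big[\Big(\Delta-\sum_k\Delta_k^\sigma\Big)\,U\cdot q_\mu+\sum_k\Delta_k^\sigma\;q_{\mu_k}^\perp\cdot q_\mu\Big].\tag{6}$$

We now determine when $P_1\equiv0$.

*Case 1: $\sigma$ enters a guard.* The constant term of $\chi_{\mu,\sigma}$ is $\operatorname{wt}(\mu)\operatorname{wt}(\sigma)$, which is a fixed nonzero multiple of $\Lambda$. So $P_1(0)\ne0$, whatever $U$ is.

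*Case 2: $\sigma$ enters no guard and is not one of the $\sigma_j$.* A route can leave $m_k$ only by its exit or its guard. Thus $\sigma$ contains none of the paths $s\to x_k\to y_k\to m_k$, and no $\Delta_k^\sigma$ has a term in $z^{-3}$. It follows that $\Delta-\sum_k\Delta^\sigma_k\not\equiv0$. Since $q_\mu\not\equiv0$, (6) is a nonconstant affine function of $U$. The values of $U$ for which it vanishes identically in $z$ lie on a line. The pairs in this case form a finite set that does not depend on $U$. Choose $U$ outside all of their lines.

*Case 3: $\sigma=\sigma_j$.* Here $\Delta^\sigma_j=\Delta$, and $\Delta^\sigma_k=0$ for $k\ne j$. The bracket in (6) equals $\Delta\,q_{\mu_j}^\perp\cdot q_\mu$. It vanishes exactly when $\mu$ is a twin of $\mu_j$. In that event (4) gives $\chi_{\mu,\sigma_j}=R_j\cdot q_\mu$, which proves part 1.

**Step 5: large gain.** For every remaining pair, $P_1\not\equiv0$. We finish with a root-locus argument (Evans, 1950). By (5), $P_1=c(z-1)^k+O((z-1)^{k+1})$ with $c\ne0$ and $k\ge3$. Put $\varepsilon=\Lambda^{-1/k}$. As $\Lambda\to\infty$,
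$$\chi_{\mu,\sigma}(1+\varepsilon\zeta)\longrightarrow\det W+c\,\zeta^k$$
uniformly on compact sets. The zeros of the limit are $k\ge3$ equally spaced points on a circle around the origin. So one of them, $\zeta_0$, has negative real part.

By Hurwitz's theorem, $\chi_{\mu,\sigma}$ has a zero $1+\varepsilon\zeta_0+o(\varepsilon)$. Its reciprocal $1-\varepsilon\zeta_0+o(\varepsilon)$ is an eigenvalue, and has real part greater than one for large $\Lambda$. There are finitely many pairs, so one $\Lambda$ serves for all of them. This proves part 2.

Finally, each module, with its filters and guard, has at most $3+(d+3)+(d+2)+7+(d+3)=3d+18$ vertices. The vertex $s$, with its filter and guard, accounts for at most $1+3+7+(d+6)=d+17$. ∎

### A.6 Proofs of Theorems 1 and 2

We begin with Theorem 2. If $\mu$ and $\nu$ are twins, the coprime pairs $q_\mu/g_\mu$ and $q_\nu/g_\nu$ are parallel. They therefore differ by a constant $c\neq0$:
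$$q_\nu=c\,(g_\nu/g_\mu)\,q_\mu.\tag{7}$$

For necessity, suppose $(\mu,\sigma)$ is stable. By (2), $g_\mu$ divides $\chi_{\mu,\sigma}$, so $\mu$ is stabilizable. If $\nu$ is a stabilizable twin of $\mu$, then $\chi_{\nu,\sigma}=c\,g_\nu\,\chi_{\mu,\sigma}/g_\mu$ has no zero in the closed unit disk. So $\nu$ also has a stable lift.

For sufficiency, choose one $\mu_j\in\mathcal F$ from each twin class that meets $\mathcal F$. Take $R_j$ from Lemma 4 and apply Lemma 5. Only pairs $(\mu,\sigma_j)$ with $\mu$ a twin of $\mu_j$ can be stable. By (7), the polynomial of such a pair is a nonzero multiple of $g_\mu(z)g_{\mu_j}(-z)$. The pair is stable exactly when $\mu$ is stabilizable, that is, exactly when $\mu\in\mathcal F$. This proves Theorem 2.

In the setting of Theorem 1, Lemma 3 makes every twin class a singleton and every $g_\mu$ equal to $1$. The same construction then has $n=|\mathcal F|$, and each $\chi_{\mu_j,\sigma_j}$ is constant. These lifts are nilpotent, and part 2 of Lemma 5 covers all other members. ∎

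### A.7 Proof of Proposition 1

Put $M=B_{12}B_{21}$. The graph has two cycles, and they intersect. So the identity matching has $q=(1-Mz^2,\;cz^d)$ for a constant $c$.

Suppose $|H|\le d-3$ and the lift with state $\sigma$ is stable. Since $\sigma$ has type 0, $\deg r^0_\sigma\le|H|$. By (2), the terms of degree below $d$ in the polynomial $\chi$ of this lift sum to $r^0_\sigma(z)(1-Mz^2)$. This sum vanishes at $z_0=M^{-1/2}<1/(3d)$.

On the other hand, $\chi/\chi(0)$ is a product of at most $2d$ factors $1-\lambda z$ with $|\lambda|<1$. Its coefficient of $z^k$ has modulus at most $\binom{2d}{k}$. At $z_0$, its terms of degree below $d$ therefore sum to at least
$$2-(1+z_0)^{2d}>2-e^{2/3}>0,$$
a contradiction. ∎

### A.8 Proof of Theorem 3

A matching is obtained from the identity by reversing vertex-disjoint cycles. So equation $i$ is solved for $X_j$ in some member exactly when $j=i$, or $j$ is a parent of $i$ in the same strongly connected component.

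Consider a connected component of the bipartite graph in Algorithm 1, with equations $J\subseteq C$. It lies within one strongly connected component $Q$, and its variables are $J$ together with the parents of $J$ in $Q$. It is marked exactly when $J$ is closed under taking parents in $Q$, that is, when $J=Q$. Conversely, every enclosed $Q$ forms such a component. Hence the algorithm returns $\mathcal K^\circ$.

Every matching preserves the strongly connected components, and every $B_\mu$ is block triangular with respect to them. So $B_\mu$ is stable exactly when all its diagonal blocks are. This gives $\mathcal K^*\subseteq\mathcal K^\circ$.

Next, consider a refinement along $u\to v$ with $v\notin C$. Then $u\ne T$, so the equations containing $X_T$ are unchanged. The blanket is therefore unchanged, and each lift of $\mu$ has local structure $K(\mu)$. By Lemmas 1 and 2, every member of the refined class is indistinguishable from the given model.

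For part 1, let $K=K(\mu)\in\mathcal K^\circ$. In each non-enclosed component $Q$ with at least two vertices, choose $v\in Q\setminus C$ and an edge $u\to v$ within $Q$. Apply Theorem 1 to $B_{QQ}$ with $\mathcal F=\{\mu|_Q\}$, and insert the resulting mediators $H_Q$ into $B$. The new matrix is block triangular, with $Q\cup H_Q$ in place of $Q$. Take the nilpotent lift on each refined block and $\mu$ elsewhere. The other blocks are enclosed or are single vertices, so they are stable. The resulting model is stable and indistinguishable, and it has local structure $K$.

For part 2, let $\mathcal F$ contain one matching for each local structure in the given subset. Apply Theorem 1 along an edge into a vertex outside $C$. For a singleton, take the nilpotent lift as the model. ∎

### A.9 Proofs of Corollaries 1 and 2

For Corollary 1, take the complete directed graph on $m$ vertices and delete one edge $T\to v$. The graph is strongly connected, $C=\mathcal V\setminus\{v\}$, and $T$ together with its blanket is all of $\mathcal V$. The matchings are the $m!-(m-1)!$ permutations with $\mu(v)\ne T$. Each is determined by its restriction to $C$, so their local structures are distinct.

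Choose generic weights and divisible noises. Part 2 of Theorem 3 gives a model of the required kind for each local structure, and all these models have the same law on $\mathcal V$. The estimator's output has the same distribution under all of them, so its success probabilities sum to at most one. ∎

For Corollary 2, suppose the search asks for fewer than $d/(k+1)$ blankets. Each vertex belongs to at most $k+1$ of the sets $\{v\}\cup\operatorname{pa}(v)$. So one of these sets contains no queried vertex. Since $T$ is queried, the corresponding $v$ lies outside $C$.

A refinement along an edge into $v$ changes the equations containing $X_i$, for $i\in\mathcal V$, only when $i\in\{v\}\cup\operatorname{pa}(v)$. With Lemma 1, this shows that the search receives the same answers on every member of the class of every such refinement. Since $T$ lies on a cycle, $|\mathcal K|\ge2$. Theorem 1 then yields two such models with different local structures, each the only stable member of its class. The search cannot be correct on both. ∎
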